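# The Approximation Threshold of the 2-Regular Induced Subgraph Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to an absolute constant factor, how well a maximum 2-regular induced subgraph can be approximated in graphs of maximum degree $\Delta$. For every fixed $\Delta$ we give a deterministic polynomial time algorithm with ratio $O(\Delta)$, valid for nonnegative integer edge weights. The exponent of its running time depends on $\Delta$. Conversely, for every $\Delta\ge17$ it is NP-hard to reach the ratio $(\Delta-2)/14$, even in unweighted $\Delta$-regular graphs. We also show that the natural linear relaxation has integrality gap $\Theta(\Delta^2)$ on bridgeless graphs.

keyword: regular induced subgraphs; induced cycles; approximation algorithms; integrality gap

## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices and maximum degree at most $\Delta$, where $\Delta\ge3$. Let $w$ be a nonnegative integer weight function on $E$. We write $G[S]$ for the subgraph induced by $S$, $\delta(v)$ for the set of edges at $v$, and $\delta^2(uv)=\delta(u)\cup\delta(v)$. All constants hidden in asymptotic notation are absolute.

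The $k$-regular induced subgraph problem ($k$-RIS) asks for a largest vertex set inducing a $k$-regular graph. We study $k=2$, and call a 2-regular induced subgraph an *induced cycle family*. Let $\mathrm{opt}(G,w)$ be the largest total edge weight of such a family. For $w\equiv1$ this is its largest number of vertices. Agra, Dahl, Haufmann and Pinheiro [2] use the following model, which we state with weights.

$$
\begin{array}{lll}
(IC)&\max\ \sum_{e\in E}w_ey_e\\
&\sum_{f\in\delta^2(e)\setminus\{e\}}y_f\le2&(e\in E),\\
&y_e\le\sum_{f\in\delta(v)\setminus\{e\}}y_f&(v\in V,\ e\in\delta(v)),\\
&\sum_{e\in\delta(v)}y_e\le2&(v\in V),\\
&y_e\in\{0,1\}&(e\in E).
\end{array}
$$

They solve the problem on a class of graphs whose cycles are edge-disjoint, and they find that polynomial time bounds are often far from the optimum on general graphs. We ask how close to the optimum any polynomial time method can get.

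Cardoso, Kamiński and Lozin [6] proved that $k$-RIS is NP-hard for every $k$. For $k=0$ (stable sets) and fixed $\Delta$, the ratio $\Delta/\log^2\Delta$ can be reached up to powers of $\log\log\Delta$ [4], and there is a nearly matching Unique Games lower bound [3]. For $k=1$ (strong-matchings), linear programming gives the ratio $\Delta$ with weights [12] and about $0.98\Delta$ without them [5].

For $k=2$ the components of a solution can be arbitrarily large, so one chosen vertex may destroy an arbitrarily large part of the optimum. Henning, Joos, Löwenstein and Sasse [10] proved NP-hardness for $\Delta=4$. They also bounded the optimum from below in terms of order, size and maximum degree. In unweighted $\Delta$-regular graphs their bound is of order $n/\Delta$, and so is within a factor $O(\Delta)$ of the optimum. For general graphs of maximum degree $\Delta$, we know of no earlier algorithm whose ratio is bounded by a function of $\Delta$.

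Our main result is the following.

**Theorem 1.1**

*(i) There is a deterministic algorithm that finds an induced cycle family of weight $\Omega(\mathrm{opt}(G,w)/\Delta)$. Its running time is $n^{O(\Delta^2)}$ times a polynomial in the input length.*

*(ii) For every fixed $\Delta\ge17$, it is NP-hard to approximate unweighted 2-RIS in $\Delta$-regular graphs within the factor $(\Delta-2)/14$.*

Thus, unless P = NP, the best ratio for fixed $\Delta$ is $\Theta(\Delta)$. In particular, the logarithmic savings available for stable sets are not available for induced cycles. The constant in (i) is very large, and we have not tried to reduce it.

We also prove that every bridgeless graph has an induced cycle family of weight $\Omega(w(E)/\Delta^2)$, and that the linear relaxation of (IC) has gap $\Theta(\Delta^2)$ on such graphs. Hence (i) cannot be proved by comparison with that relaxation.

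Section 2 treats graphs of maximum degree 7. Section 3 presents the algorithm, which reduces the problem to that case, and proves the bounds of order $\Delta^2$. Parts (i) and (ii) of Theorem 1.1 are proved in Sections 4 and 5.

## 2 Induced cycles in graphs of small degree

We use Petersen's theorem: every $2r$-regular multigraph, with loops allowed, is the edge-disjoint union of $r$ 2-factors. The idea of removing chords by contracting one strong-matching at a time comes from the induced versions of Menger's theorem in [8, 9].

**Lemma 2.1** *Suppose that a graph has maximum degree at most 7, and that its edges lying on cycles have total weight $\omega$. Then an induced cycle family of weight at least $2^{-88}\omega$ can be found in polynomial time.*

**Proof.** A uniformly random element of the cycle space has expected weight $\omega/2$, and its degrees are even and at most 6. Add loops to make it 6-regular and apply Petersen's theorem. This shows that some 2-regular subgraph has weight at least $\omega/6$. Compute a 2-regular subgraph $C$ of maximum weight. This is a weighted 2-factor problem once a loop of weight zero is added at each vertex.

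Partition the edges of the graph greedily into $2\cdot7\cdot6+1=85$ strong-matchings, and process them in turn. A *chord* is an edge outside $C$ with both ends in $V(C)$. Let $M$ be the set of chords in the current strong-matching.

Contract $M$ in $C\cup M$ and add a loop at each vertex of degree 2. Split the resulting 4-regular multigraph into two 2-factors, and keep the edges of $C$ in the heavier one. For each $uv\in M$, exactly two kept edges meet $\{u,v\}$. If one meets $u$ and the other meets $v$, add $uv$. We obtain a 2-regular subgraph $C'$ with $V(C')\subseteq V(C)$ and $w(C')\ge w(C)/2$.

No edge of $M$ is a chord of $C'$. Since $M$ is a strong-matching, each discarded edge of $C$ has an end not covered by $M$. That end loses both its edges, so it is not in $C'$. Hence no new chord arises. We replace $C$ by $C'$ and continue. After 85 rounds no chord is left. □

## 3 A combinatorial algorithm

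### 3.1 Moves

The algorithm maintains an induced subgraph $G'$ of $G$ and a set $H\subseteq V(G')$. Initially $G'=G$ and $H=\emptyset$. The graph $G'$ only shrinks and $H$ only grows. An edge is *collected* if it lies on a cycle of $G[H]$.

A *move* is a pair $(W,e)$, where $W\subseteq V(G')\setminus H$, $|W|\le2\Delta^2$, and $e$ is an uncollected edge on a cycle of $G'-W$. Its *cost* is $1+|W|/\Delta$. Its *gain* is the total weight of the uncollected edges that lie on every cycle of $G'-W$ through $e$. It is performed as follows.

1. Let $\Gamma=G'-W-e$. Contract each component of $G[H]-e$ in $\Gamma$, and take a shortest path between the images of the ends of $e$. Add to $H$ the vertices of this path that belong to $V(G')\setminus H$. Then clean.
2. If a component of $G'$ now contains two components of $G[H]$, let $\Gamma=G'$ and take a shortest path between them, called a *connector*. Add its inner vertices to $H$. Then clean.

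To *clean*, first declare the following vertices to be *centers*:

- the added vertices at distance at most 2 in $\Gamma$ from the old set $H$;
- the vertices of the old set $H$ that are adjacent in $G$ to an added vertex.

Then delete from $G'$ every vertex outside $H$ that is adjacent to a center or has at least six neighbors in $H$. Vertices of $W$ are deleted only if this rule applies to them.

Between moves, each component of $G'$ contains at most one component of $G[H]$. After each cleaning, every vertex of $G'-H$ has at most five neighbors in $H$, none of which is a center.

After Step 1, $G[H]$ has a cycle through $e$ and all the added vertices. Fix one and call it the *cycle of the move*. It avoids $W$, so all edges counted in the gain become collected.

**Lemma 3.1**

*(i) A move creates $O(1)$ centers and deletes at most $|W|+O(\Delta)$ vertices.*

*(ii) $G[H]$ has maximum degree at most 7.*

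*(iii) When a vertex is deleted, it is adjacent to a center or has at least three neighbors on the cycles of the moves made so far.*

**Proof.** In both steps we add a shortest path of a graph obtained from $\Gamma$ by contracting parts of $H$, and at most two contracted vertices lie in the component of the path. Any vertex has at most three neighbors on a shortest path, and is within distance 2 of at most five of its vertices.

(i) In one step at most ten added vertices become centers. Each other new center is an end of $e$, or one of the at most five old neighbors of one of these ten.

Suppose that $v\notin W$ is deleted for having at least six neighbors in $H$. At most three of them are new, so $v$ has an old neighbor. It also has a new neighbor, which is therefore a center. Thus every deleted vertex lies in $W$ or is adjacent to a new center.

(ii) An added vertex has at most five old and two new neighbors. Vertices that are not centers have degree at most 2 in $G[H]$. An old vertex gains at most three neighbors in $\Gamma$ and one through $e$, and if it gains any it becomes a center. The degree of a center never changes after the cleaning.

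(iii) Suppose that the deleted vertex $v$ is adjacent to no center. It cannot be adjacent to inner vertices of two connectors, since its neighbors on the later one would be centers. So at most three of its six or more neighbors in $H$ are inner vertices of connectors. The others lie on cycles of moves. □

### 3.2 Phases

**Algorithm 1.**

```
Input: G, w.
1. Take the least J ≥ 0 with 2^J ≥ w(E), and put θ_j = 2^(J-j).
2. for j = 0, ..., J do   (phase j)
      while some move has gain ≥ θ_j · cost, perform it.
3. Apply Lemma 2.1 to G[H] and return the result.
```

Every move collects a new edge, and there are $n^{O(\Delta^2)}$ candidate moves at any time. So the running time is as stated in Theorem 1.1.

Let $G_j$ and $H_j$ be the values of $G'$ and $H$ at the start of phase $j$, the index $J+1$ referring to the end. Put $D_j=V(G_j)\setminus V(G_{j+1})$. Let $s_j$ be the total cost of the moves of phase $j$, and let $\omega$ be the weight collected by the end. Then

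$$\sum_j\theta_js_j\le\omega,\qquad\sum_j\theta_j|D_j|=O(\Delta\omega),\tag{1}$$

where the second bound uses Lemma 3.1(i). By the stopping rule,

$$\text{at the start of phase }j,\text{ every move has gain less than }2\theta_j\text{ times its cost.}\tag{2}$$

Since $\theta_J=1$, no uncollected edge of positive weight lies on a cycle of $G_{J+1}$. By Lemmas 2.1 and 3.1(ii), the output has weight $\Omega(\omega)$.

### 3.3 A combinatorial lower bound

**Theorem 3.2** *Let $E_c$ be the set of edges on cycles of $G$. An induced cycle family of weight $\Omega(w(E_c)/\Delta^2)$ can be found in polynomial time, with an exponent independent of $\Delta$.*

**Proof.** Run Algorithm 1 with only the moves that have $W=\emptyset$. Consider the edges that are never collected, lie on a cycle of $G_j$, and lie on no cycle of $G_{j+1}$. At most $t=\Delta|D_j|$ of them meet $D_j$.

The others are bridges of $G_{j+1}$, and they form a forest when all remaining edges of $G_{j+1}$ are contracted. Mark the at most $t$ nodes adjacent to $D_j$. Every leaf is marked, so the forest splits into at most $2t$ paths whose inner nodes are unmarked and have degree 2. A cycle of $G_j$ that uses one edge of such a path uses all of them.

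By (2), the edges considered weigh at most $6t\theta_j$. Summing over $j$ and using (1) gives $w(E_c)=O(\Delta^2\omega)$. □

**Example:** Let $r\ge3$. Take a clique on $r$ vertices, and join each of its vertices to all vertices of its own new path on $r$ vertices. This graph is bridgeless and chordal, and has maximum degree $2r-1$. Every cycle meets the clique, so a largest induced cycle family is one triangle. On the other hand, the graph has a 2-factor with $r(r+1)$ edges. Half of its incidence vector is feasible for the linear relaxation of (IC). □

**Corollary 3.3** *The integrality gap of (IC) on bridgeless graphs of maximum degree at most $\Delta$ is $\Theta(\Delta^2)$.*

## 4 Comparison with an optimal family

Fix a run of Algorithm 1, with all moves allowed, and an optimal induced cycle family $C$. An edge of $C$ is *lost* if it is never collected. We show that the lost edges weigh $O(\Delta\omega)$.

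The proof of Theorem 3.2 charges $O(\theta_j)$ to each edge deleted in phase $j$, which is too much by a factor $\Delta$. We will instead retain, in the analysis only, about a $1/\Delta$ fraction of the deleted material. The retained part closes cycles through lost edges. The omitted part supplies the sets $W$ of moves, to which we apply (2).

### 4.1 Bunches and gates

Let $C_j$ be the part of $C$ inside $G_j$. Its components are cycles of $C$ and paths, possibly single vertices. We call the latter *$j$-paths*. There are at most $\sum_{i<j}|D_i|$ of them.

Each $v\in D_j$ has *phase* $j$ and receives a *root*. If an edge outside $C$ joins $v$ to a center or to the cycle of a move, created in phase $j$ or earlier, fix one such *root edge*. That center or cycle is the root of $v$. Otherwise $v$ is its own root. By Lemma 3.1(iii), in this second case an edge of $C$ joins $v$ to a center, which happens at most twice per center.

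A *bunch* of phase $j$ consists of all vertices of $D_j$ with the same root. The number $b_j$ of bunches of phase $j$ is $O(s_0+\dots+s_j)$. Since the $\theta_j$ decrease geometrically,

$$\sum_j\theta_jb_j=O(\omega).\tag{3}$$

For each $z\in D_j\cap V(C)$, subdivide every edge $zb$ that is not in $C$, is not the root edge of $z$, and has $b\in V(G_{j+1})\setminus H_j$. Call $b$ the *outer end* of the subdividing vertex. Since $C$ is induced, $b\notin V(C)$. The subdividing vertex has phase $j$ and joins the bunch of $z$. From now on $G_i$ denotes the subdivided graph. It contains the subdividing vertices of phase at least $i$.

A *gate* is a subdividing vertex or a deleted vertex outside $C$. No gate lies on $C$ or in $H$.

Let $Q_j$ be $G_j$ with the lost edges on $j$-paths removed. Then $Q_{j+1}\subseteq Q_j$. Each vertex of phase $j$ is joined to its root by a path of $Q_j$ that contains no gate, except possibly the vertex itself.

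For a bunch $\beta$ of phase $j$, let $B(\beta)$ be the component of $Q_j$ containing $\beta$ and its root. For $i\le j$, call $\beta$ *split at $i$* if $B(\beta)$ meets two different $i$-paths, and *local at $i$* otherwise. If $\beta$ is split at $i$, it is split at every index from $i$ to $j$. Choose at most four *targets* in $B(\beta)$:

- If $\beta$ is split at some index, take the smallest such $i$, and choose two vertices on different $i$-paths.
- If $\beta$ is local at some index, take the largest such $i$. If $B(\beta)$ meets an $i$-path, choose the first and last vertices of that path that lie in $B(\beta)$.

**Lemma 4.1** *There is a set $Z$ of gates with the following properties. For each bunch $\beta$, some connected subgraph $T(\beta)$ of $B(\beta)$ contains the root and the targets, and has all its gates in $Z$. If $Z_j$ denotes the gates of phase $j$ in $Z$, then $\sum_j\theta_j|Z_j|=O(\omega)$.*

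**Proof.** Give gates and bunches of phase $i$ the *price* $\theta_i$. Start with $Z=\emptyset$ and treat $j=J,\dots,0$ in turn.

At stage $j$, call two bunches of phase at least $j$ equivalent if their roots are connected in $Q_j$ without using a gate outside $Z$. The price of a class is the largest price of a bunch in it. Let $\Phi$ be the sum of the prices of the classes. Entering stage $j$ increases $\Phi$ by at most $\theta_jb_j$.

For each bunch $\beta$ of phase $j$ and each of its targets, take a path of $Q_j$ from the root to the target with as few gates outside $Z$ as possible. It has at most two such gates from each class, since the first and the last can be joined through their roots. Add these gates to $Z$.

All classes involved now merge with the class of $\beta$, whose price $\theta_j$ is the largest present. So the added gates have total price at most $2\theta_j$ plus twice the decrease in $\Phi$. Altogether $Z$ has price at most $10\sum_j\theta_jb_j$, and (3) applies. □

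### 4.2 A random subgraph

A gate of phase at least $i$ is *open at $i$* if it is in $Z$ or its bunch is local at $i$. Let $R$ contain each gate independently with probability $1/\Delta$. Obtain $F_i$ from $G_i$ by removing the gates that are neither open at $i$ nor in $R$. Then

$$C\subseteq F_0\supseteq F_1\supseteq\dots\supseteq F_{J+1}=G_{J+1}.$$

Let $L_j$ be the set of lost edges that lie on a cycle of $F_j$ but on no cycle of $F_{j+1}$. Every lost edge of positive weight belongs to some $L_j$.

We fix $j$ until the end of Section 4.3. A *strand* is a $(j+1)$-path. A gate of phase greater than $j$ is *shut* if it is not open at $j+1$. The *cells* are the components of $Q_{j+1}$ after the shut gates are removed. They do not depend on $R$. Lemma 4.1 gives the following fact.

(P) *If a bunch $\beta$ of phase greater than $j$ is split at $j+1$, then the cell of its root contains $T(\beta)$, and so meets two strands.*

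In particular, (P) applies to the bunch of every shut gate.

We *mark* cells by three rules.

1. Mark each cell containing the root of a bunch of phase $j$.
2. Mark each cell adjacent in $G_j$ to a vertex of phase $j$ that is not a gate or lies in $Z\cup R$.
3. For each strand, list the cells that meet it and no other strand, in order of first appearance. Scan the list, counting edges to vertices of phase $j$. Whenever the count exceeds $\Delta$, mark the current cell and reset the count.

At most $\Delta|D_j|$ edges join vertices of phase $j$ to $G_{j+1}$. So Rule 3 marks at most $|D_j|$ cells, and the gates in $R$ cause at most $|D_j|$ marks in expectation. A vertex of phase $j$ that is not a gate has at most eight neighbors in $G_{j+1}$: two on $C$, one through its root edge, and five in $H_j$.

Let $\mu$ be the number of marked cells plus four times the number of strands. It depends on $R$ only through the gates of phase $j$. Since $b_j\le|D_j|$,

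$$\mathbb E\mu\le15\sum_{i\le j}|D_i|+\Delta|Z_j|.\tag{4}$$

A vertex of a strand is a *wall* if its cell is marked, meets another strand, or is adjacent to a shut gate in $R$. A *gap* is a maximal subpath of a strand with at least one edge and no wall among its inner vertices. The gaps partition the edges of the strands. A gap is *active* if it contains a lost edge that is a bridge of $F_{j+1}$.

For a subpath $I$ of a strand, let $K(I)$ be the set of shut gates adjacent to the cells of its inner vertices. Put

$$\rho(I)=\Bigl(1+\frac1{2\Delta}\Bigr)^{|K(I)|}.$$

The second half of the next proof is the exponential decay argument for random samples from computational geometry [1, 7].

**Lemma 4.2** *$\mathbb E\sum_I\rho(I)\le4\,\mathbb E\mu$, where the sum is over the active gaps.*

**Proof.** Condition on which gates of phase $j$ lie in $R$. We first show that there are at most $\mu$ active gaps, whichever shut gates lie in $R$.

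Choose one lost bridge in each active gap, and contract all other edges of $F_{j+1}$. This gives a forest in which every leaf contains an end of a strand.

Consider a node of degree 2 containing no end of a strand. Exactly one strand meets it, and this strand has a wall between the two chosen bridges. The cell of the wall meets no other strand. It is not adjacent to a shut gate in $R$ either, since by (P) the node would then meet two strands. So the cell is marked. A forest with $\ell$ leaves and $d$ nodes of degree 2 has at most $2\ell+d$ edges, and the bound $\mu$ follows.

Let $\pi_p(I)$ be the probability that a given subpath $I$ is an active gap when the shut gates are sampled with probability $p$. This event requires $R\cap K(I)=\emptyset$. Condition on that requirement, and then discard each sampled shut gate independently with probability $1/2$. If $I$ was an active gap, its bridge remains a bridge, and with probability at least $1/4$ each end that was a wall remains one. Hence, for $p=1/\Delta$,

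$$\pi_{p/2}(I)\ge\frac14\Bigl(\frac{1-p/2}{1-p}\Bigr)^{|K(I)|}\pi_p(I)\ge\frac14\,\rho(I)\,\pi_p(I).$$

Now sum over $I$ and use $\sum_I\pi_{p/2}(I)\le\mu$. □

### 4.3 The weight of a gap

Let $F'$ be the subgraph of $G_j$ induced by $V(F_{j+1})$ and the vertices of phase $j$ that are not gates or lie in $Z\cup R$. Then $F_{j+1}\subseteq F'\subseteq F_j$ and $C_j\subseteq F'$. An edge of $L_j$ has *type 1* if it lies on a cycle of $F'$, and *type 2* otherwise.

Let $e_1,\dots,e_m$ be edges of $L_j$ of the same type, in their order along a gap $I$ of a strand $P$. Let $U_t$ be the union of the cells of the vertices of $P$ between $e_t$ and $e_{t+1}$, and put $U=U_1\cup\dots\cup U_{m-1}$. Let $X$ be the set of gates outside $U$ that are adjacent to $U$ in $G_j$.

**Lemma 4.3** *The set $X$ consists of gates of $K(I)$ and at most $\Delta$ gates of phase $j$. If $|X|\le2\Delta^2$, then*

$$w(\{e_1,\dots,e_m\})<2\theta_j(1+|X|/\Delta).$$

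**Proof.** For $m=1$, apply (2) to $(\emptyset,e_1)$. Let $m\ge2$.

*The boundary of $U$.* The cells in $U_t$ are unmarked and meet no strand other than $P$. They meet $P$ only between $e_t$ and $e_{t+1}$, because these lost edges are bridges of $F_{j+1}$. An edge between different cells is a lost edge of a strand. Together with Rule 2, this shows that

$$\text{every edge of }G_j\text{ leaving }U_t\text{ is }e_t,\text{ is }e_{t+1},\text{ or ends in }X.\tag{5}$$

A gate in $X$ either is shut, and so lies in $K(I)$, or has phase $j$. The cells in $U$ are consecutive in the list of Rule 3, so at most $\Delta$ gates are of the second kind. As $I$ has no inner wall, $X$ is disjoint from $Z\cup R$, and hence from $F'$.

*For type 2, $X$ is also disjoint from $F_j$.* Otherwise some $x\in X$ belongs to a bunch $\beta$ that is local at $j$. Let $i$ be the phase of $\beta$. Either $i=j$, or $x$ is shut and $\beta$ is split at $j+1$. In both cases $j$ is the largest index at which $\beta$ is local.

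Let $Y\subseteq U$ be a cell adjacent to $x$. We claim that $Y\subseteq B(\beta)$. This is clear if $i=j$. If $i>j$ and the claim fails, then $Q_{j+1}$ has an edge $uv$ with $u\in B(\beta)$ and $v\in Y\setminus B(\beta)$. This edge is not in $Q_i$, so it lies in $Q_h$ but not in $Q_{h+1}$ for some $h$ with $j<h<i$.

Then either $v$ has phase $h$, or $uv$ lies on a cycle of $C_h$ that contains a vertex of $D_h$. Such a cycle lies inside $Y$. In both cases $Y$ contains a vertex of phase $h$ in the same component of $Q_h$ as $u$. The bunch $\gamma$ of this vertex has its root in $Y$. Also $B(\gamma)\supseteq B(\beta)$, so $\gamma$ is split at $j+1$. This contradicts (P) and proves the claim.

The component of $C_j$ containing $P$ is a $j$-path, since $e_1$ is a bridge of $F'$. Its first and last vertices $p,q$ in $B(\beta)$ are targets of $\beta$. Since $T(\beta)\subseteq F'\cap Q_j$, every lost edge between $p$ and $q$ lies on a cycle of $F'$. So neither $e_1$ nor $e_m$ is between them.

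By the claim, $B(\beta)$ contains a vertex between $e_1$ and $e_m$. Therefore $p\in U$. By (5), the connected graph $T(\beta)$ cannot leave $U$, so the root of $\beta$ lies in $U$. This contradicts Rule 1 if $i=j$, and (P) if $i>j$.

*Construction of a move.* For both types we now know that $e_1$ lies on a cycle of $G_j-X$. By (5), this cycle passes through $U$ exactly once, from $e_1$ to $e_m$. Replace that passage by the corresponding part of $P$.

Suppose that a gate of $X$ subdivides $zb$, with outer end $b$. Then $z\notin U$. Indeed, either $z$ has phase $j$, or the gate is shut and the cell of $z$ meets two strands by (P). Hence $b\in U$. Recall that $b$ lies outside $V(C)$. It also lies outside $H_j$, because $z$ has phase at least $j$.

Form $W$ from $X$ by replacing each subdividing vertex by its outer end, and undo the subdivisions. Then $W\cap H_j=\emptyset$, $|W|\le|X|$, and our cycle avoids $W$. By (5), only $e_t$ and $e_{t+1}$ leave what remains of $U_t$ after $W$ is deleted. So every cycle through $e_1$ that avoids $W$ contains $e_1,\dots,e_m$.

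Thus $(W,e_1)$ is a move at the start of phase $j$, and its gain is at least the weight of these edges. Now apply (2). □

**Lemma 4.4** *Every gap $I$ satisfies $w(L_j\cap E(I))\le96\,\theta_j\,\rho(I)$.*

**Proof.** Put $k=|K(I)|$. If $k\le\Delta^2$, apply Lemma 4.3 once for each type, with $|X|\le k+\Delta$. The total weight is at most $4\theta_j(2+k/\Delta)\le8\theta_j\rho(I)$.

Let $k>\Delta^2$. Divide the edges of each type greedily into consecutive runs whose set $U$ sends at most $\Delta$ edges to $K(I)$. Each run except the last exceeds this limit when extended by the next edge, and the sets $U$ of these extended runs are disjoint. At most $k\Delta$ edges meet $K(I)$, so there are at most $k+1$ runs of each type.

Each run has $|X|\le2\Delta$, and so weighs less than $6\theta_j$. The total is at most $12\theta_j(k+1)$. Finally, $\rho(I)\ge1+\binom k2/(4\Delta^2)\ge1+k/8$. □

### 4.4 Proof of Theorem 1.1(i)

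At most $2|D_j|$ edges of $L_j$ meet $D_j$, and each weighs less than $2\theta_j$ by (2). Every other edge of $L_j$ is a bridge of $F_{j+1}$ on a strand, so it lies in an active gap. Lemmas 4.2 and 4.4, with (4), give

$$\mathbb E\,w(L_j)=O\Bigl(\theta_j\sum_{i\le j}|D_i|+\Delta\theta_j|Z_j|\Bigr).$$

Sum over $j$ and use $\sum_{j\ge i}\theta_j\le2\theta_i$. By (1) and Lemma 4.1, the lost edges weigh $O(\Delta\omega)$. The other edges of $C$ weigh at most $\omega$. Hence $\mathrm{opt}(G,w)=O(\Delta\omega)$, while the output has weight $\Omega(\omega)$. □

## 5 Hardness for regular graphs

We use the following consequence of the 2-to-2 Games Theorem, whose proof was completed by Khot, Minzer and Safra [11]. Here $\alpha$ denotes the stability number.

**Theorem 5.1 ([11])** *For every $\varepsilon>0$ it is NP-hard to distinguish graphs $A$ on $N$ vertices with $\alpha(A)\ge(1-1/\sqrt2-\varepsilon)N$ from those with $\alpha(A)\le\varepsilon N$.*

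Let $m=\Delta-2$, and let $A$ be a graph on $N\ge3$ vertices. Take two copies of $A$, and join the two copies of each vertex $v$ by $N-\deg(v)$ parallel edges. The resulting multigraph $A^*$ is $N$-regular, and $\alpha(A)\le\alpha(A^*)\le2\alpha(A)$.

For each vertex $v$ of $A^*$, make a cycle $P_v$ of length $mN$. Label its vertices with the $N$ edges at $v$, in a fixed order repeated $m$ times. For each edge $e=uv$ of $A^*$, join all $m$ vertices labeled $e$ in $P_u$ to all $m$ vertices labeled $e$ in $P_v$. This gives a simple $\Delta$-regular graph $G$.

**Lemma 5.2** *$mN\alpha(A^*)\le\mathrm{opt}(G,1)\le mN\alpha(A^*)+4N^2$.*

**Proof.** The cycles $P_v$ indexed by a stable set form an induced cycle family. This gives the lower bound.

Let $G[S]$ be 2-regular. Call an edge $e=uv$ of $A^*$ *mixed* if $S$ contains vertices labeled $e$ in both $P_u$ and $P_v$. In that case $S$ contains at most two of them in each cycle. If $e$ is not mixed, every vertex of $S$ labeled $e$ has both of its cycle neighbors in $S$.

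If no edge at $v$ is mixed, then $P_v$ is contained in $S$ or disjoint from it. The vertices $v$ of this kind with $P_v\subseteq S$ form a stable set, so they contribute at most $mN\alpha(A^*)$.

Otherwise, cut $P_v$ into segments, starting a new segment at each vertex with a mixed label. The set $S$ meets a segment only if it contains its first vertex. The $m$ segments starting with the label $e$ all have the same number $\ell_e$ of vertices, and $\sum_e\ell_e=N$. At most two of them meet $S$. Hence $|S\cap V(P_v)|\le2N$. There are at most $2N$ such vertices $v$, and the upper bound follows. □

**Proof of Theorem 1.1(ii).** In the first case of Theorem 5.1 the optimum is at least $(1-1/\sqrt2-\varepsilon)mN^2$. In the second it is at most $(2\varepsilon m+4)N^2$. Since $(1-1/\sqrt2)/4>1/14$, the quotient exceeds $m/14$ when $\varepsilon$ is small enough in terms of $\Delta$. □

**Remark.** The dependence of the running time on $\Delta$ in Theorem 1.1(i) comes only from the search for the sets $W$. We do not know whether the ratio $O(\Delta)$ can be reached with an exponent independent of $\Delta$. Theorem 3.2 gives the ratio $O(\Delta^2)$ in that setting.
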